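\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,array}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Rlin}{R_{\mathrm{lin}}}

\begin{document}
\title{Coded Placement on the Networks of Maximal Cross Resolvable Designs:
Asymptotically Optimal Linear Schemes for Two Parallel Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multi-access coded caching on the network of a maximal cross resolvable design. There are $z$ parallel classes of $q$ caches, and one user for each of the $K=q^z$ choices of one cache from every class. Each cache holds a fraction $\gamma$ of a library of $N$ files. Fix $z$ and let $\gamma\to0$, $q\gamma\to\infty$ and $N/K\to\infty$. In this regime the published schemes have rate about $\gamma^{-z}$. We give a linear scheme with coded placement whose rate is asymptotically smaller by the factor $2^{z-1}z!$. We also prove that no linear scheme, even one that codes across files, gains more than $z^z$. The two factors coincide for $z=2$, so the optimal rate of linear schemes is then $(1+o(1))/(4\gamma^2)$. For $z=3$ the bounds differ by the factor $9/8$, and for every $z$ the scheme is within a factor $e/2$ in cache size of the best linear scheme. The subpacketization is exponential in the number of caches.
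\end{abstract}

\section{INTRODUCTION}
\label{sec1}
Coded caching \cite{MaN} uses the contents of caches to make one broadcast transmission useful to many users. In its multi-access form \cite{HKD}, each user reads several caches. Much of the literature connects the users to consecutive caches on a cycle; see \cite{SPE} and the recent work \cite{WWCC}. A framework for arbitrary connections is given in \cite{YWC}.

Katyal, Muralidhar and Rajan \cite{KMR} obtained networks with many more users than caches from cross resolvable designs (CRDs). The caches are the blocks of the design, and a user reads $z$ caches from distinct parallel classes. Their scheme has coding gain $2^z$, and they proposed to compare networks by the rate per user. Muralidhar and Rajan \cite{MR} constructed maximal CRDs with any number of classes of any size. They observed that the rate per user of the scheme is smallest when each user reads a cache from every class. Other ways of attaching users to a CRD appear in \cite{MKR2,DR}, and \cite{CWEC} extends the construction to group divisible designs. All these schemes use uncoded placement.

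More is known about the combinatorial network, which has a user for every set of $z$ caches. Brunero and Elia \cite{BE} showed that the scheme of \cite{MKR} is optimal there under uncoded placement. Namboodiri and Rajan \cite{NR} reached the same rate with less memory by coding the placement, so that the caches of a user do not overlap. For $z=2$ they proved optimality within a factor $21$. The overlap is of second order in the cache size, so this saving vanishes for small caches.

This paper asks how small the rate on the network of a maximal CRD can be when the placement is also free. We show that coded placement changes the leading term of the rate, even for arbitrarily small caches. For two classes we find the best leading term that linear schemes can attain, in the regime defined in Section~\ref{sec1C}.

\subsection{Multi-access Coded Caching - System Model}
\label{sec1A}
Let $z,q\ge2$ and $[q]=\{1,\dots,q\}$. There are $b=zq$ caches, written $(g,i)$, where $g\in[z]$ is the parallel class and $i\in[q]$. There are $K=q^z$ users $a=(a_1,\dots,a_z)\in[q]^z$, and user $a$ reads the caches $(g,a_g)$ for $g\in[z]$. This is the network of \cite{KMR} when the design has exactly $z$ parallel classes. The two instances shown in \cite{KMR} to beat the scheme of \cite{MaN} in rate, gain and subpacketization together are of this kind, with $(z,q)=(2,3)$ and $(3,2)$.

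A server holds $N$ independent files $W_1,\dots,W_N$, each of $F$ uniform symbols from a finite field $\F$. In the placement phase it stores at most $MF$ symbols in each cache. We write $\gamma=M/N$. In the delivery phase user $a$ demands the file $W_{d_a}$, and the server broadcasts at most $RF$ symbols. For every demand vector $\bd$, each user must recover its file without error from the broadcast and its caches. The number $R$ is the \emph{rate} and $F$ is the \emph{subpacketization}.

A placement is \emph{uncoded} if each cache stores a subset of the library symbols. A scheme is \emph{linear} if the cache contents and, for each $\bd$, the broadcast are $\F$-linear functions of the library. These functions may mix different files. We write $\Rlin$ for the infimum of the rates of linear schemes, over all finite fields and all $F$.

\subsection{Known Schemes}
\label{sec1B}
The scheme of \cite{KMR}, which we call the KMR scheme, has
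\begin{equation}
\label{eq:kmr}
\gamma=\frac1q,\qquad R=\Big(\frac{q-1}{2}\Big)^z .
\end{equation}
Any scheme for the combinatorial network on $b$ caches also serves our users. For integer $t$, the MKR scheme \cite{MKR} has
\begin{equation}
\label{eq:mkr}
\gamma=\frac tb,\qquad R=\binom{b}{t+z}\Big/\binom bt .
\end{equation}
The NR scheme \cite{NR} has the same rate at the smaller cache size given by $1-z\gamma=\binom{b-t}{z}/\binom bz$.

\subsection{Comparing Different Schemes}
\label{sec1C}
Our bounds hold for finite parameters. To compare their leading terms we use the \emph{many-cache regime}:
\[
z\text{ fixed},\qquad \gamma\to0,\qquad q\gamma\to\infty,\qquad N/K\to\infty .
\]
Thus each cache is small, the caches together hold many copies of the library, and the library is large. In this regime the MKR and NR schemes both have rate $(1+o(1))\gamma^{-z}$. We know of no published scheme for this network with a smaller leading term.

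\subsection{Contributions}
\label{sec1D}
\begin{itemize}
\item For every integer $n>z$, every $q$ and $N$, and $\gamma\ge1/n$, we show that
\[
\Rlin\le\Big(1-\frac zn\Big)\left[\binom{\lceil n/2\rceil+z-1}{z}+\binom{\lfloor n/2\rfloor+z-1}{z}\right].
\]
The bound does not depend on the number of users (Theorem~\ref{thm1}).
\item For $N\ge K$ and $\gamma'=M/(N-K+1)$, we prove that every linear scheme has rate per user at least $(1-z^2\gamma')/(b\gamma'+1)^z$ (Theorem~\ref{thm2}).
\item For $z=2$ these bounds meet in the many-cache regime, giving $\Rlin=(1+o(1))/(4\gamma^2)$. For $z\ge3$ they leave the factor $z^z/(2^{z-1}z!)$ in rate, which is less than $e/2$ in cache size (Theorem~\ref{thm3}).
\item In the same regime, every scheme with uncoded placement has at least $(1-o(1))2^{z-1}(z!)^2/z^z$ times the rate of ours, whatever its delivery. This factor is $2$, $16/3$ and $18$ for $z=2,3,4$.
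\end{itemize}

Section~\ref{sec2} develops the identity on which the scheme rests, and Section~\ref{sec3} describes the scheme. Lower bounds are given in Section~\ref{sec4} and comparisons in Section~\ref{sec5}. Section~\ref{sec6} discusses what remains open. The lower bound for linear schemes is proved in the Appendix.

\section{DIVIDED DIFFERENCES}
\label{sec2}
A Laurent polynomial is a polynomial in which negative exponents are allowed. For $\lambda\in\mathbb Z^z$ we write $\xi^\lambda=\xi_1^{\lambda_1}\cdots\xi_z^{\lambda_z}$ and $|\lambda|=\sum_g\lambda_g$.

\begin{defn}
The divided difference of a Laurent polynomial $p(s)$ on the indeterminates $\xi_1,\dots,\xi_k$ is
\[
\Delta_k[p]=\sum_{g=1}^k\frac{p(\xi_g)}{\prod_{g'\ne g}(\xi_g-\xi_{g'})}.
\]
\end{defn}

Let $\eta_j(\xi)$ be the sum of all monomials of degree $j$ in $\xi_1,\dots,\xi_k$ with nonnegative exponents, and let $\eta_j=0$ for $j<0$. The following classical formulas hold over every field:
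\begin{equation}
\label{eq:dd}
\Delta_k[s^j]=\eta_{j-k+1}(\xi),\qquad
\Delta_k[s^{-j-1}]=\frac{(-1)^{k-1}}{\xi_1\cdots\xi_k}\,\eta_j(\xi_1^{-1},\dots,\xi_k^{-1})\qquad(j\ge0).
\end{equation}
To obtain them, expand the partial fraction identity
\[
\frac1{\prod_g(T-\xi_g)}=\sum_g\frac{1}{(T-\xi_g)\prod_{g'\ne g}(\xi_g-\xi_{g'})}
\]
in powers of $1/T$ and in powers of $T$, respectively.

Fix an integer $n>z$. Let $\mathcal V$ be the $n$-dimensional space of Laurent polynomials over $\F$ with exponents from $-\lfloor n/2\rfloor$ to $\lceil n/2\rceil-1$. An element of $\mathcal V$ is determined by its values at any $n$ distinct nonzero points. If $w(s)\in\mathcal V$ and $c\ne0$, then $w(cs)\in\mathcal V$.

\begin{defn}
The \emph{lift} of $w\in\mathcal V$ is $\Phi_w(\xi_1,\dots,\xi_z)=\Delta_z[(s-1)^{z-1}w(s)]$.
\end{defn}

Let $\Lambda\subset\mathbb Z^z$ be the union of two opposite simplices,
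\[
\Lambda=\{\lambda:\lambda\ge0,\ |\lambda|<\lceil n/2\rceil\}\ \cup\
\{-(1,\dots,1)-\lambda:\lambda\ge0,\ |\lambda|<\lfloor n/2\rfloor\}.
\]
Its size is
\begin{equation}
\label{eq:size}
|\Lambda|=\binom{\lceil n/2\rceil+z-1}{z}+\binom{\lfloor n/2\rfloor+z-1}{z}.
\end{equation}

\begin{lem}
\label{lem1}
The lift depends linearly on $w$ and has the following properties.
\begin{enumerate}
\item $\Phi_w$ is a Laurent polynomial whose exponents lie in $\Lambda$.
\item $\Phi_w(1,\dots,1)=w(1)$.
\item Let $I\subseteq[z]$ be nonempty. Suppose that $\xi_g=1$ for $g\notin I$, and that the $\xi_g$ with $g\in I$ are distinct nonzero elements of $\F$. Then
\begin{equation}
\label{eq:cancel}
\Phi_w(\xi)=\sum_{g\in I}\frac{(\xi_g-1)^{|I|-1}}{\prod_{g'\in I\setminus\{g\}}(\xi_g-\xi_{g'})}\;w(\xi_g).
\end{equation}
\end{enumerate}
\end{lem}
\begin{IEEEproof}
The exponents of $(s-1)^{z-1}w(s)$ lie between $-\lfloor n/2\rfloor$ and $\lceil n/2\rceil+z-2$. So the first property follows from \eqref{eq:dd}.

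For $1\le k\le z$ put $\Phi^{(k)}=\Delta_k[(s-1)^{k-1}w]$. This is a symmetric Laurent polynomial in $k$ variables, and $\Phi^{(1)}=w$. For $k\ge2$, set $\xi_k=1$ in the defining sum, keeping the other variables as indeterminates. The $k$th term vanishes, and one factor $\xi_g-1$ cancels in every other term. Hence
\[
\Phi^{(k)}(\xi_1,\dots,\xi_{k-1},1)=\Phi^{(k-1)}(\xi_1,\dots,\xi_{k-1})
\]
as Laurent polynomials. Repeated use of this identity and of symmetry gives the second and third properties.
\end{IEEEproof}

\begin{exmp}
\label{exmp1}
Let $z=2$, $n=4$ and $w=w_{-2}s^{-2}+w_{-1}s^{-1}+w_0+w_1s$. Then
\[
\Phi_w=w_1(\xi_1+\xi_2)+(w_0-w_1)+\frac{w_{-1}-w_{-2}}{\xi_1\xi_2}
+w_{-2}\Big(\frac1{\xi_1^2\xi_2}+\frac1{\xi_1\xi_2^2}\Big),
\]
which has $|\Lambda|=6$ monomials. One checks that $\Phi_w(\xi_1,1)=w(\xi_1)$ and $\Phi_w(1,\xi_2)=w(\xi_2)$. For $\xi_1\ne\xi_2$,
\[
\Phi_w(\xi_1,\xi_2)=\frac{(\xi_1-1)w(\xi_1)-(\xi_2-1)w(\xi_2)}{\xi_1-\xi_2}.
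\]
\end{exmp}

\section{PROPOSED SCHEME}
\label{sec3}
Each cache will store one value of every subfile, regarded as an element of $\mathcal V$. The third property in Lemma~\ref{lem1} lets a user cancel interference by combining its caches. The second property supplies the desired symbol, and the first limits the length of the broadcast.

Let $\Gamma=\F\setminus\{0\}$ and $Q=|\Gamma|\ge n$.

\subsection{Placement Phase}
A \emph{labelling} is a vector $\ell=(\ell_{g,i})\in\Gamma^b$, with one entry for each cache. File $W_f$ is split into $Q^b$ subfiles $w_{f,\ell}\in\mathcal V$, one for each labelling. Thus $F=nQ^b$. Cache $(g,i)$ stores
\[
\big\{\,w_{f,\ell}(\ell_{g,i})\ :\ f\in[N],\ \ell\in\Gamma^b\,\big\}.
\]
This is one Reed--Solomon symbol for each subfile of $n$ symbols, so $M/N=1/n$.

\subsection{Delivery Phase}
Fix a set $\mathcal C\subset\Gamma$ of $n-z$ points. A \emph{round} is a triple $(c,x,y)$ with $c\in\mathcal C$, $y\in\Gamma^z$ and $x\in\Gamma^b$, where $x_{g,1}=1$ for all $g$. There are $(n-z)Q^b$ rounds. In the round $(c,x,y)$, user $a$ is assigned the labelling
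\begin{equation}
\label{eq:label}
\ell^a_{g,i}=\begin{cases}c\,x_{g,i}/x_{g,a_g},& i\ne a_g,\\ y_g,& i=a_g,\end{cases}
\end{equation}
and is to receive the symbol $w_{d_a,\ell^a}(c)$. We write $x_a=(x_{1,a_1},\dots,x_{z,a_z})$.

A round is \emph{regular} if $x_{g,i}/x_{g,j}\ne x_{g',i'}/x_{g',j'}$ whenever $g\ne g'$, $i\ne j$ and $i'\ne j'$. The delivery is given in Algorithm~\ref{alg1}.

\begin{algorithm}
\caption{Delivery}
\label{alg1}
\begin{algorithmic}[1]
\For{each round $(c,x,y)$}
\If{the round is regular}
\State For each user $a$, let $\Phi_a(\xi)=\sum_{\lambda\in\Lambda}\varphi_{a,\lambda}\xi^\lambda$ be the lift of $w_{d_a,\ell^a}(cs)$.
\State Transmit $X_\lambda=\sum_{a\in[q]^z}\varphi_{a,\lambda}\,x_a^{-\lambda}$ for each $\lambda\in\Lambda$.
\Else
\State Transmit $w_{d_a,\ell^a}(c)$ for each user $a$.
\EndIf
\EndFor
\For{each user $a$ and labelling $\ell$ with $|\mathcal C\cup\{\ell_{1,a_1},\dots,\ell_{z,a_z}\}|<n$}
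\State Transmit the subfile $w_{d_a,\ell}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lem}
\label{lem2}
In every round, each user $u$ obtains $w_{d_u,\ell^u}(c)$.
\end{lem}
\begin{IEEEproof}
Only regular rounds need an argument. User $u$ computes
\[
\sum_{\lambda\in\Lambda}X_\lambda\,x_u^{\lambda}=\sum_a\Phi_a(x_u/x_a),
\]
where the quotient is taken coordinatewise. By Lemma~\ref{lem1}, the term $a=u$ equals $w_{d_u,\ell^u}(c)$.

Let $a\ne u$, and put $I=\{g:u_g\ne a_g\}$ and $\xi=x_u/x_a$. Then $\xi_g=1$ for $g\notin I$. The $\xi_g$ with $g\in I$ are distinct because the round is regular. By \eqref{eq:cancel} and \eqref{eq:label}, $\Phi_a(\xi)$ is a linear combination, with known coefficients, of the values
\[
w_{d_a,\ell^a}(c\,\xi_g)=w_{d_a,\ell^a}(\ell^a_{g,u_g}),\qquad g\in I .
\]
The value with index $g$ is stored in cache $(g,u_g)$, which user $u$ reads. So the user can subtract every term with $a\ne u$.
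\end{IEEEproof}

\begin{thm}
\label{thm1}
For every integer $n>z$, every $q$ and $N$, and $\gamma\ge1/n$,
\[
\Rlin\le\Big(1-\frac zn\Big)\left[\binom{\lceil n/2\rceil+z-1}{z}+\binom{\lfloor n/2\rfloor+z-1}{z}\right].
\]
\end{thm}
\begin{IEEEproof}
Fix a user $a$ and a point $c\in\mathcal C$. The map $(x,y)\mapsto\ell^a$ in \eqref{eq:label} is a bijection onto $\Gamma^b$. By Lemma~\ref{lem2}, the user therefore learns the values of every subfile $w_{d_a,\ell}$ on $\mathcal C$. Its caches hold the values at $\ell_{1,a_1},\dots,\ell_{z,a_z}$. If these points and those of $\mathcal C$ are $n$ distinct points, the user interpolates the subfile. Otherwise the last loop of Algorithm~\ref{alg1} sends it. So the scheme is correct, and it is clearly linear.

The regular rounds use at most $(n-z)Q^b|\Lambda|$ symbols. Each equality excluded by regularity holds in a fraction $1/Q$ of the rounds. Hence at most a fraction $z^2q^4/Q$ of the rounds are irregular, and each of these uses $K$ symbols. For each user, the last loop sends at most a fraction $zn/Q$ of its file. Dividing by $F=nQ^b$ gives
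\[
R\le\Big(1-\frac zn\Big)|\Lambda|+\frac{K(z^2q^4+zn)}{Q}.
\]
Now let $Q\to\infty$ and use \eqref{eq:size}.
\end{IEEEproof}

\begin{exmp}
With $z=2$ and $\gamma=1/4$, a regular round sends six symbols, one for each monomial in Example~\ref{exmp1}. Every one of the $q^2$ users gets a symbol of its file from them. The rate approaches $3$ as the field grows, for every $q$. As $q\to\infty$, the rates of the MKR and NR schemes tend to $9$ and to $3+2\sqrt2\approx5.83$.
\end{exmp}

\section{LOWER BOUNDS}
\label{sec4}
Throughout this section $N\ge K$. We write $\gamma'=M/(N-K+1)$ and $(\theta)_+=\max\{\theta,0\}$.

\subsection{Linear Schemes}
\begin{thm}
\label{thm2}
If $N\ge K$, then every linear scheme, over any finite field and with any subpacketization, satisfies
\[
\frac RK\ge\frac{(1-z^2\gamma')_+}{(b\gamma'+1)^z}.
\]
\end{thm}

The proof is in the Appendix. It associates the users with points of a $z$-dimensional grid, and constructs libraries that depend polynomially on the point. At the points of any user, these libraries leave the caches of that user equal to zero. The decoder must then work from the broadcast alone, which is a polynomial of low degree. Counting dimensions bounds the length of the broadcast.

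This use of polynomials goes back to the algebraic proofs of the Bollob\'as two families theorem, in particular Alon's multipartite version \cite{Alon}. We combine different degrees by a local LYM argument, as Scott and Wilmer \cite{SW} do in the exterior algebra. The main new step is Lemma~\ref{lem5}, which bounds the degrees needed for an arbitrary linear placement. Its one-variable counterpart is the degree formula for minimal polynomial bases \cite{Forney}.

\subsection{Arbitrary Schemes and Uncoded Placement}
For comparison we record two bounds that follow from standard arguments. The first adapts \cite{YMA}, and the second adapts \cite{WTP,BE}. For real $\theta\ge0$, put $\binom{\theta+z}{z}=\prod_{j=1}^z(\theta+j)/j$.

\begin{lem}
\label{lem3}
If $N\ge K$, then every scheme, linear or not, satisfies
\begin{equation}
\label{eq:any}
R\ge\sum_{k=1}^q\big(k^z-(k-1)^z\big)(1-zk\gamma')_+ .
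\end{equation}
Every scheme with uncoded placement also satisfies
\begin{equation}
\label{eq:unc}
R\ge K(1-z\gamma)_+\Big/\binom{b\gamma+z}{z}.
\end{equation}
\end{lem}
\begin{IEEEproof}
Order the caches, and order the users by the position of their last cache. Let $Z^{(a)}$ be the contents of all caches up to the last cache of user $a$. Let $W^{(a)}$ be the files demanded by earlier users, and let $X$ be the broadcast. Entropies are measured in symbols. Since user $a$ decodes,
\[
H(X|Z^{(a)},W^{(a)})=H(W_{d_a}|Z^{(a)},W^{(a)})+H(X|Z^{(a)},W^{(a)},W_{d_a}).
\]
The last term is at least the left side for the next user. Hence
\begin{equation}
\label{eq:chain}
RF\ge\sum_aH(W_{d_a}|Z^{(a)},W^{(a)}).
\end{equation}
We average this over all vectors of distinct demands.

For \eqref{eq:any}, order the caches $(g,i)$ by increasing $i$. There are $k^z-(k-1)^z$ users with $\max_ga_g=k$, and for each of them $Z^{(a)}$ comprises at most $zk$ caches. Fix the $j\le K-1$ earlier demands. The other $N-j$ files have joint entropy at least $(N-j-zkM)F$ given $(Z^{(a)},W^{(a)})$. By subadditivity, the term of user $a$ averages to at least $(1-zk\gamma')_+F$.

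For \eqref{eq:unc}, order the caches uniformly at random. The term of user $a$ counts the symbols of its file that are absent from $Z^{(a)}$. Consider a symbol stored in exactly $\theta$ caches. At least $K(1-\theta/q)_+$ users read none of them. For each such user, all its caches precede these $\theta$ caches with probability $1/\binom{\theta+z}{z}$. So $R$ is at least the average of $K(1-\theta/q)_+/\binom{\theta+z}{z}$ over the library symbols. This function of $\theta$ is a product of nonnegative, nonincreasing convex functions, and hence is nonincreasing and convex. The average of $\theta$ is at most $b\gamma$, so Jensen's inequality gives \eqref{eq:unc}.
\end{IEEEproof}

\section{Performance Comparison}
\label{sec5}
\subsection{Comparison with the Lower Bounds}
\begin{thm}
\label{thm3}
Fix $z\ge2$, and let $\gamma\to0$, $q\gamma\to\infty$ and $N/K\to\infty$. Then
\begin{equation}
\label{eq:main}
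\frac{1-o(1)}{z^z\,\gamma^z}\ \le\ \Rlin\ \le\ \frac{1+o(1)}{2^{z-1}z!\,\gamma^z}.
\end{equation}
In particular, for $z=2$,
\[
\Rlin=\frac{1+o(1)}{4\gamma^2}\qquad\text{and}\qquad\frac{\Rlin}{K}=\frac{1+o(1)}{(b\gamma)^2}.
\]
For every $z$, the proposed scheme with cache fraction $e\gamma/2$, over a sufficiently large field, eventually has a smaller rate than every linear scheme with cache fraction $\gamma$.
\end{thm}
\begin{IEEEproof}
For the upper bound take $n=\lceil1/\gamma\rceil$ in Theorem~\ref{thm1}. Each binomial coefficient there is $(1+o(1))(n/2)^z/z!$. The lower bound follows from Theorem~\ref{thm2}, because $\gamma'/\gamma\to1$, $b\gamma\to\infty$ and $K/b^z=z^{-z}$. The two constants agree when $z=2$. In general $z!>2(z/e)^z$ by Stirling's inequality, so their ratio $z^z/(2^{z-1}z!)$ is less than $(e/2)^z$. This gives the last assertion.
\end{IEEEproof}

With $b$ dedicated caches, the scheme of \cite{MaN} has rate per user $(1-\gamma)/(b\gamma+1)$. So for $z=2$, the optimal linear rate per user on the CRD network is asymptotically the square of that value.

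Table~\ref{tab1} collects the leading constants. In the many-cache regime, \eqref{eq:any} is a Riemann sum equal to $(1+o(1))(z\gamma)^{-z}/(z+1)$, and \eqref{eq:unc} equals $(1+o(1))\,z!\,(z\gamma)^{-z}$. In particular, for $z=2$ the proposed scheme is asymptotically within a factor $3$ of the best scheme of any kind.

\begin{table}[ht]
\caption{Leading constant of $\gamma^zR$ in the many-cache regime}
\label{tab1}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Scheme or bound} & \textbf{General $z$} & $z=2$ & $z=3$ & $z=4$\\\hline\hline
MKR and NR schemes & $1$ & $1$ & $1$ & $1$\\\hline
Lower bound, uncoded placement & $z!/z^z$ & $1/2$ & $2/9$ & $3/32$\\\hline
Proposed scheme & $1/(2^{z-1}z!)$ & $1/4$ & $1/24$ & $1/192$\\\hline
Lower bound, linear schemes & $1/z^z$ & $1/4$ & $1/27$ & $1/256$\\\hline
Lower bound, all schemes & $1/((z+1)z^z)$ & $1/12$ & $1/108$ & $1/1280$\\\hline
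\end{tabular}
\end{table}

\subsection{Comparison with the MKR and NR Schemes}
Let $z=2$, fix $\gamma=1/n$, and let $q\to\infty$ and $N/K\to\infty$. The bound of Theorem~\ref{thm1} is $(1-2/n)\lfloor(n+1)^2/4\rfloor$. This is less than $n^2/4$, and equals $n^2/4-1$ for even $n$. The bound of Theorem~\ref{thm2} tends to $(n^2/4-n)_+$. Table~\ref{tab2} compares these values with the limits for the known schemes.

\begin{table}[ht]
\caption{Rates for $z=2$ as $q\to\infty$ and $N/K\to\infty$}
\label{tab2}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Scheme or bound} & $\gamma=1/10$ & $\gamma=1/20$ & $\gamma=1/100$\\\hline\hline
MKR scheme & $81$ & $361$ & $9801$\\\hline
NR scheme (rounded) & $72$ & $342$ & $9702$\\\hline
Lower bound, uncoded placement & $40$ & $180$ & $4900$\\\hline
Proposed scheme & $24$ & $99$ & $2499$\\\hline
Lower bound, linear schemes & $15$ & $80$ & $2400$\\\hline
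\end{tabular}
\end{table}

\subsection{Comparison with the KMR Scheme}
The KMR scheme operates at $\gamma=1/q$, which lies outside the many-cache regime. For $q>z$, Theorem~\ref{thm1} applies there with $n=q$. For fixed $z$ and $q\to\infty$, the ratio of the rate in \eqref{eq:kmr} to ours tends to $z!/2$. Thus the two rates have the same leading term for $z=2$, and ours is smaller for $z\ge3$. For $q=12$ the rate falls from about $166$ to $84$ when $z=3$, and from about $915$ to $168$ when $z=4$. The price is subpacketization, which is $q^z$ for the KMR scheme and $nQ^b$ for ours.

\section{Discussion}
\label{sec6}
Under uncoded placement, a symbol known to a user is held by one of its caches. In the proposed scheme, most interference is computed from several caches together, through \eqref{eq:cancel}. This is why coding helps even when the overlap between caches is negligible. The parallel classes also matter, since \eqref{eq:label} rescales the labels separately in each class.

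Several questions remain open. For $z\ge3$ we do not know which constant in \eqref{eq:main}, if either, is correct. For $z=2$ our optimality result covers linear schemes in the many-cache regime, and it does not exclude a further gain of up to $3$ from nonlinear schemes. We have not determined the optimal rate for designs with more than $z$ parallel classes, such as the affine planes used in \cite{KMR}. Finally, our scheme needs a large field and exponential subpacketization. It would be useful to know how much of its gain survives at the file sizes of \cite{KMR}.

\appendix[Proof of the Lower Bound for Linear Schemes]
We prove Theorem~\ref{thm2} through four lemmas.

Fix a linear scheme over $\F$. Let $Z_{g,i}$ be the matrix that maps the library to the contents of cache $(g,i)$, let $X_{\bd}$ be the broadcast matrix, and let $\pi_f$ be the projection onto file $f$. Since user $a$ decodes, $\pi_{d_a}$ vanishes on the common kernel of $X_{\bd}$ and the matrices $Z_{g,a_g}$. So there are matrices $\Psi_a$ and $\Psi_{a,g}$, depending on $\bd$, with
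\begin{equation}
\label{eq:dec}
\pi_{d_a}=\Psi_aX_{\bd}+\sum_g\Psi_{a,g}Z_{g,a_g}.
\end{equation}
Let $\Omega$ be the algebraic closure of the field of rational functions over $\F$ in countably many variables. Identity \eqref{eq:dec} remains true over $\Omega$. From now on, vector spaces are over $\Omega$ unless stated otherwise.

Let $m$ be a large integer and put $L=qm$. Give each cache $(g,i)$ a set $T_{g,i}\subset\Omega$ of $m$ \emph{nodes}, so that all $bm$ nodes are algebraically independent over $\F$. Put
\[
T_g=\bigcup_iT_{g,i},\qquad G=\prod_gT_g,\qquad G_a=\prod_gT_{g,a_g}.
\]
The sets $G_a$ partition the grid $G$, which has $L^z$ points. Let $P_D$ be the space of polynomials in $\xi=(\xi_1,\dots,\xi_z)$ of degree less than $D$ in each variable. It has dimension $D^z$.

Let $V$ be the space of libraries in which some given files are zero, and put $v=\dim V$. Call a polynomial vector $\bh\in V[\xi]$ \emph{invisible} if
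\begin{equation}
\label{eq:inv}
Z_{g,i}\,\bh\big|_{\xi_g=\alpha}=0\qquad\text{for all }g\in[z],\ i\in[q],\ \alpha\in T_{g,i},
\end{equation}
identically in the other variables. Polynomial multiples of invisible vectors are invisible.

Let $S_D$ be the space of invisible vectors in $V\otimes P_D$. Let $E_D$ be its span over the field $\Omega(\xi)$, and let $\rho(D)$ be the dimension of $E_D$ over that field. Then $\rho$ is nondecreasing. Also $\rho(L+1)=v$, because every constant vector multiplied by $\prod_g\prod_{\alpha\in T_g}(\xi_g-\alpha)$ is invisible.

The first lemma says that $E_D$ has a constant basis wherever $\rho$ does not increase. The idea is reminiscent of the Grauert--M\"ulich theorem \cite{OSS}, but the proof is direct.

\begin{lem}
\label{lem4}
If $\rho(D)=\rho(D+1)$, then $S_D\subseteq U\otimes P_D$ for some subspace $U\subseteq V$ of dimension $\rho(D)$.
\end{lem}
\begin{IEEEproof}
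Call a tuple $A$ of $bm$ nodes \emph{generic} if it is algebraically independent over $\F$, and write $S_D(A)$ and $E_D(A)$ to show the dependence on it. Any two generic tuples are related by an $\F$-automorphism of $\Omega$. The matrices $Z_{g,i}$ and the space $V$ are defined over $\F$. So the function $\rho$ is the same for all generic tuples.

Suppose the generic tuple $A'$ arises from $A$ by replacing one node of class $g$ by $\beta$. Then $(\xi_g-\beta)S_D(A)\subseteq S_{D+1}(A')$, and therefore
\[
E_D(A)\subseteq E_{D+1}(A')=E_D(A').
\]
The dimensions agree, so $E_D(A)=E_D(A')$. Any two generic tuples are connected by such replacements: pass through a third tuple that is algebraically independent over the field generated by both. Hence $E=E_D(A)$ does not depend on $A$.

Take the basis of $E$ in reduced row echelon form. Let $\Omega_0\subset\Omega$ be a finitely generated extension of $\F$ that contains $A$ and over which the entries of this basis are defined. Choose $\tau_1,\dots,\tau_z\in\Omega$ algebraically independent over $\Omega_0$. Adding $\tau_g$ to every node of class $g$ gives another generic tuple. Its invisible vectors are the vectors $\bh(\xi-\tau)$ with $\bh$ invisible for $A$. Thus $E$ is preserved by the substitution $\xi\mapsto\xi-\tau$.

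The reduced row echelon form is unique, so each of its entries $r\in\Omega_0(\xi)$ satisfies $r(\xi-\tau)=r(\xi)$. The $2z$ coordinates of $\xi$ and $\xi-\tau$ are algebraically independent over $\Omega_0$, so $r$ is constant. The basis therefore consists of vectors of $V$, and we take $U$ to be their span.
\end{IEEEproof}

In the next lemma, the constants in $O(\cdot)$ depend only on $z$, $q$ and $v$.

\begin{lem}
\label{lem5}
There are invisible vectors $\bh_1,\dots,\bh_v$, linearly independent over $\Omega(\xi)$, and integers $0\le\delta_1\le\dots\le\delta_v$, such that $\bh_j$ has degree at most $\delta_j$ in each variable and
\[
\sum_{j=1}^v\delta_j\le mbMF+O(\log m).
\]
\end{lem}
\begin{IEEEproof}
Let $\delta_j+1$ be the least $D$ with $\rho(D)\ge j$. Choose $\bh_j\in S_{\delta_j+1}$ independent of $\bh_1,\dots,\bh_{j-1}$ over $\Omega(\xi)$. Then
\begin{equation}
\label{eq:sum}
\sum_j\delta_j=\sum_{D=1}^L\big(v-\rho(D)\big).
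\end{equation}

Put $\sigma(D)=\dim S_D$. We first bound its growth. Suppose $S_D\subseteq H=U\otimes P_D$, where $U\subseteq V$ has dimension $r(D)$. By Lemma~\ref{lem4} we may take $r(D)=\rho(D)$ for all but at most $v$ values of $D$. For those values we take $U=V$.

Let $C_g\subseteq H$ be the subspace defined by the conditions \eqref{eq:inv} of class $g$ alone, and put $B_g=\bigcap_{g'\ne g}C_{g'}$. Then $S_D=B_g\cap C_g$ for each $g$. The subspaces $B_g/S_D$ of $H/S_D$ are independent. Indeed, suppose $\beta_g\in B_g$ and $\sum_g\beta_g\in S_D$. Every $\beta_{g'}$ with $g'\ne g$ lies in $C_g$, so $\beta_g\in C_g$, and hence $\beta_g\in S_D$. It follows that
\begin{equation}
\label{eq:indep}
\sum_g\dim B_g\le r(D)D^z+(z-1)\sigma(D).
\end{equation}

The conditions defining $B_g$ apply separately to the coefficient of each power of $\xi_g$. So $B_g=\bigoplus_{k<D}\xi_g^kB_g'$, where $B_g'$ is a space of vectors not involving $\xi_g$ and $\dim B'_g=(\dim B_g)/D$. Taking the coefficient of $\xi_g^{D-1}$ for each $g$ maps $S_D$ into $\bigoplus_gB'_g$, with kernel $S_{D-1}$. Together with \eqref{eq:indep}, this gives
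\[
\frac{D-z+1}{D}\,\sigma(D)-\sigma(D-1)\le r(D)D^{z-1}.
\]
Write $\langle D\rangle=D(D-1)\cdots(D-z+2)$, a product of $z-1$ factors. For $D\ge z$, division by $\langle D-1\rangle$ gives
\[
\frac{\sigma(D)}{\langle D\rangle}-\frac{\sigma(D-1)}{\langle D-1\rangle}
\le r(D)\frac{D^{z-1}}{\langle D-1\rangle}=r(D)+O(1/D).
\]
Summing over $z\le D\le L$ and using $\langle L\rangle\le L^{z-1}$, we obtain
\begin{equation}
\label{eq:growth}
\frac{\sigma(L)}{L^{z-1}}\le\sum_{D=1}^L\rho(D)+O(\log m).
\end{equation}

On the other hand, each of the $bm$ nodes imposes at most $MFL^{z-1}$ linear conditions on $V\otimes P_L$. So $\sigma(L)/L^{z-1}\ge vL-mbMF$. Combining this with \eqref{eq:growth} and \eqref{eq:sum} proves the lemma.
\end{IEEEproof}

\begin{lem}
\label{lem6}
For every integer $\delta\ge0$, the vectors of Lemma~\ref{lem5} satisfy
\[
\sum_{p\in G}\dim\operatorname{span}\{\bh_j(p):\delta_j\le\delta\}\ \ge\ L^z\sum_{j:\,\delta_j\le\delta}\Big(1-\frac{z\delta_j}{L}\Big)_+ .
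\]
\end{lem}
\begin{IEEEproof}
Let $J=\{j:\delta_j\le\min(\delta,L/z)\}$, and consider the matrix with columns $\bh_j$ for $j\in J$. Its rank is $|J|$. Substitute for $\xi_1,\dots,\xi_z$ in turn independent uniform nodes from $T_1,\dots,T_z$. At each stage, rank is taken over the rational functions in the remaining variables.

Suppose the rank is $k$ just before $\xi_g$ is substituted. Choose a $k\times k$ submatrix with nonzero determinant. This determinant has degree at most $\sum_{j\in J}\delta_j$ in $\xi_g$. If setting $\xi_g=\alpha$ lowers the rank by $l$, then column operations not involving $\xi_g$ make $l$ columns of the submatrix vanish at $\xi_g=\alpha$. So $(\xi_g-\alpha)^l$ divides the determinant. The expected loss of rank at this stage is therefore at most $\sum_{j\in J}\delta_j/L$. After $z$ stages the expected rank is at least $\sum_{j\in J}(1-z\delta_j/L)$, as required.
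\end{IEEEproof}

We now bring in the broadcast. For each set $\cD$ of $K-1$ files, apply Lemma~\ref{lem5} to the space of libraries in which the files of $\cD$ are zero. This space has dimension $v=N'F$, where $N'=N-K+1$. Denote the resulting vectors and degrees by $\bh_j^{\cD}$ and $\delta_j^{\cD}$.

Given distinct demands $\bd$, put $\cD_a=\{d_u:u\ne a\}$. For $p\in G_a$ define
\[
H_p(\delta)=\operatorname{span}\big\{\pi_{d_a}\bh^{\cD_a}_j(p):\delta^{\cD_a}_j\le\delta\big\}\subseteq\Omega^F,
\qquad k(\delta)=\sum_{p\in G}\dim H_p(\delta).
\]
In particular $k(-1)=0$.

\begin{lem}
\label{lem7}
For every vector of distinct demands,
\[
RF\ge\sum_{\delta\ge0}\frac{k(\delta)-k(\delta-1)}{(\delta+m)^z}.
\]
\end{lem}
\begin{IEEEproof}
Let $Y$ be the image of $X_{\bd}$, so that $\dim Y\le RF$. For a subspace $\Sigma\subseteq Y\otimes P_D$, let $P_2\Sigma$ be the span of its multiples by elements of $P_2$. We claim that
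\begin{equation}
\label{eq:lym}
\frac{\dim P_2\Sigma}{(D+1)^z}\ge\frac{\dim\Sigma}{D^z}.
\end{equation}
Let $r_l$ be the dimension of the space of coefficients of $\xi_1^l$ in those elements of $\Sigma$ whose degree in $\xi_1$ is at most $l$. Then $\dim\Sigma=\sum_{l<D}r_l$. The corresponding numbers for $\Sigma+\xi_1\Sigma$ are at least $\max(r_l,r_{l-1})$. Use $r_l$ up to an index where $r_l$ is largest, and $r_{l-1}$ after it. This gives
\[
\dim(\Sigma+\xi_1\Sigma)\ge\dim\Sigma+\max_lr_l\ge(1+1/D)\dim\Sigma.
\]
Repeating the argument for $\xi_2,\dots,\xi_z$ proves \eqref{eq:lym}.

Define a linear map $\Theta:Y[\xi]\to\bigoplus_{p\in G}\Omega^F$ by $\Theta(\mathbf y)_p=\Psi_a\,\mathbf y(p)$ for $p\in G_a$. Multiplying $\mathbf y$ by a polynomial multiplies each component $\Theta(\mathbf y)_p$ by a scalar.

For $p\in G_a$, let $\chi_p\in P_m$ be the interpolation polynomial that is $1$ at $p$ and $0$ on the rest of $G_a$. Put
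\[
\mathbf y_{p,j}=\chi_p\,X_{\bd}\,\bh_j^{\cD_a}\ \in\ Y\otimes P_{\delta^{\cD_a}_j+m}.
\]
Let $p'\in G_u$. By \eqref{eq:inv}, every cache of user $u$ maps $\bh_j^{\cD_a}(p')$ to zero. So \eqref{eq:dec} gives
\[
\Theta(\mathbf y_{p,j})_{p'}=\chi_p(p')\,\pi_{d_u}\bh_j^{\cD_a}(p').
\]
This vanishes if $u\ne a$, because then $d_u\in\cD_a$. It also vanishes if $u=a$ and $p'\ne p$. Hence $\Theta(\mathbf y_{p,j})$ is supported at $p$, where it equals $\pi_{d_a}\bh_j^{\cD_a}(p)$.

Let $\Sigma_\delta\subseteq Y\otimes P_{\delta+m}$ be the sum of the spaces $P_{\delta-\delta_j^{\cD_a}+1}\,\mathbf y_{p,j}$ over all $a$, all $p\in G_a$ and all $j$ with $\delta_j^{\cD_a}\le\delta$. Then $\Sigma_{-1}=0$ and $P_2\Sigma_{\delta-1}\subseteq\Sigma_\delta$. Moreover,
\[
\Theta(\Sigma_\delta)=\bigoplus_pH_p(\delta),\qquad
\Theta(P_2\Sigma_{\delta-1})=\bigoplus_pH_p(\delta-1).
\]
Therefore $\dim\Sigma_\delta\ge\dim P_2\Sigma_{\delta-1}+k(\delta)-k(\delta-1)$. By \eqref{eq:lym},
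\[
\frac{\dim\Sigma_\delta}{(\delta+m)^z}\ge\frac{\dim\Sigma_{\delta-1}}{(\delta-1+m)^z}+\frac{k(\delta)-k(\delta-1)}{(\delta+m)^z}.
\]
The left side never exceeds $\dim Y$, so summing over $\delta$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm2}]
Choose $\bd$ uniformly among the vectors of distinct demands. For every user $a$, the set $\cD_a$ is a uniform set of $K-1$ files. Given $\cD_a$, the demand $d_a$ is uniform on the other $N'$ files. The dimension of a space of libraries is at most the sum of the dimensions of its projections onto the files. Hence for every $p\in G$,
\[
\E\dim H_p(\delta)\ge\frac1{N'}\,\E_{\cD}\dim\operatorname{span}\{\bh_j^{\cD}(p):\delta_j^{\cD}\le\delta\},
\]
where $\cD$ is uniform. Summing over $p$ and applying Lemma~\ref{lem6} gives
\begin{equation}
\label{eq:avg}
\E\,k(\delta)\ge\frac{L^z}{N'}\,\E_{\cD}\sum_{j:\,\delta_j^{\cD}\le\delta}\Big(1-\frac{z\delta^{\cD}_j}{L}\Big)_+ .
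\end{equation}

Since $k$ is bounded, summation by parts turns Lemma~\ref{lem7} into
\[
RF\ge\sum_{\delta\ge0}k(\delta)\big[(\delta+m)^{-z}-(\delta+1+m)^{-z}\big].
\]
The weights are positive, so we may take expectations and insert \eqref{eq:avg}. With $v=N'F$ and $L=qm$, the result is
\[
R\ge\E_{\cD}\ \frac1v\sum_{j=1}^v\psi\big(\delta_j^{\cD}/m\big),
\qquad\text{where}\qquad
\psi(\theta)=\frac{q^z\,(1-z\theta/q)_+}{(\theta+1)^z}.
\]
The function $\psi$ is continuous, nonincreasing and convex on $[0,\infty)$, being a product of nonnegative functions with these properties. By Lemma~\ref{lem5}, for every $\cD$ the average of $\delta_j^{\cD}/m$ over $j$ is at most $b\gamma'+O((\log m)/m)$. We apply Jensen's inequality and let $m\to\infty$ with the scheme fixed. This gives $R\ge\psi(b\gamma')$, which is the stated bound because $b=zq$.
\end{IEEEproof}

\end{document}
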